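# Tight Limits of Rényi and Conditional Composition Accounting for Matrix Mechanisms under Random Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuchardt and Kalinin (2026) give two deterministic privacy accountants for matrix mechanisms under random allocation with $b$ batches per epoch. One converts exact Rényi divergences of integer order, and the other uses conditional composition. We show that no better conversion formula, and no better choice of per-step distributions or tail bounds, brings them within a constant factor of the optimal noise multiplier. We also determine the factors. For $b^{-o(1)}\le\varepsilon\le1$ and small $\delta$, the best conversion from all integer orders needs, in the worst case,
$$(1+o(1))\sqrt{\frac{\log b}{2\log\log b}}$$
times the optimal noise. A simple central-moment formula attains this factor with asymptotically the fewest orders possible. For the best conditional composition bound, the worst-case factor is $\Theta(\ell/\log\ell)$, where $\ell=\log(\varepsilon^{-1}\log b)$. A single strategy matrix is hard for both methods.

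## 1 Introduction

Differentially private training adds Gaussian noise to clipped gradients [1]. The amount of noise is set by a privacy accountant, so any slack in the accountant costs utility. Two techniques reduce the noise needed. Random allocation assigns each record to a random batch [2, 3], and matrix mechanisms correlate the noise across steps.

For uncorrelated noise, random allocation now has nearly exact numerical accountants [4, 5]. With correlated noise, accounting mostly relies on Monte Carlo estimates [6, 7, 8]. Schuchardt and Kalinin [9] propose two deterministic alternatives. Their Rényi accountant computes the "remove" divergences exactly at integer orders for banded matrices, bounds the "add" divergences, and applies a standard conversion. Their conditional composition accountant builds on [10] and dominates each step by a fixed pair of distributions outside a rare event.

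Both accountants have slack, and [9] discusses ways to remove it: inverting the exact Rényi divergences instead of using a conversion formula, and sharpening the tail bounds that control the rare event. We ask how much such refinements can achieve.

Earlier results do not answer this question. The optimal conversions of [11, 12, 13] take *upper bounds* on Rényi divergences as input, and exact values carry more information. Integer moments need not determine a distribution, the lognormal being the classical example [14], but this alone gives no bound on the noise. Products of per-step pairs are loose for a feedback mechanism with hidden rounding [15]. For matrix mechanisms, however, the asymptotic results we know on conditional composition are positive [10, 3].

**Contribution**

- We construct pairs of distributions that have exactly the same remove divergences as a matrix mechanism at every integer order, no larger add divergences, and much worse privacy (Theorem 4.1).
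- We give a conversion that matches the resulting lower bound for every strategy matrix, including the leading constant (Theorem 4.4).
- We prove a lower bound for all instantiations of conditional composition and match it up to a constant (Theorems 5.2 and 5.3).

## 2 Background

### 2.1 Divergences and dominating pairs

For distributions $P\ll Q$, let $Z=\mathrm dP/\mathrm dQ$. Expectations and norms are taken under $Q$ unless stated otherwise. The hockey-stick divergences in the remove and add directions are
$$H_{e^\varepsilon}(P\|Q)=\mathbb E(Z-e^\varepsilon)_+,\qquad H_{e^\varepsilon}(Q\|P)=\mathbb E(1-e^\varepsilon Z)_+ .$$
We call the pair *$(\varepsilon,\delta)$-private*, or just *private*, if both are at most $\delta$. One pair *dominates* another if its divergence $H_\gamma$ is at least as large for every $\gamma>0$. Domination is preserved under products [16, Theorem 10].

The Rényi divergences are given by moments of $Z$:
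$$e^{(\alpha-1)R_\alpha(P\|Q)}=\mathbb EZ^\alpha,\qquad e^{(\alpha-1)R_\alpha(Q\|P)}=\mathbb EZ^{1-\alpha}.$$
If both are at most $\rho$, the *standard conversion* [17], which [9] uses, reports
$$\delta=\frac{e^{(\alpha-1)(\rho-\varepsilon)}}{\alpha-1}\Big(1-\frac1\alpha\Big)^\alpha\ \ge\ \frac{e^{(\alpha-1)(\rho-\varepsilon)}}{e\alpha}.\tag{1}$$

### 2.2 Matrix mechanisms under random allocation

Training runs for $k$ epochs of $b$ batches, so there are $N=kb$ steps. A record picks a uniform batch $i\in[b]$ and takes part in steps $i,i+b,\dots$. The *strategy matrix* $\mathbf C\in\mathbb R^{N\times N}$ is non-negative, lower-triangular and invertible. With noise multiplier $\sigma$, the mechanism is dominated [6, Lemma 3.2] by
$$P=\frac1b\sum_{i=1}^b\mathcal N(m_i,\sigma^2\mathbf I),\qquad Q=\mathcal N(0,\sigma^2\mathbf I),\qquad m_i=\sum_{j=0}^{k-1}\mathbf C_{:,i+jb}.\tag{2}$$
We write $\mathbf G_{ij}=\langle m_i,m_j\rangle$ for the Gram matrix, $\Delta=\max_i\|m_i\|$, and $\bar\Delta=\|\frac1b\sum_im_i\|$.

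## 3 Problem statement

Let $\sigma^*$ be the least $\sigma$ at which (2) is private. We compare $\sigma^*$ with idealized versions of the two accountants, each given unlimited computation.

**Definition 3.1.** A pair $(P',Q')$ is a *twin* of $(P,Q)$ if

- $R_\alpha(P'\|Q')=R_\alpha(P\|Q)$ for every integer $\alpha\ge2$, and
- $R_\alpha(Q'\|P')\le R_\alpha(Q\|P)$ for every real $\alpha>1$.

Let $\sigma_{\rm int}$ be the infimum of those $\sigma$ at which every twin of (2) is private.

Consider any conversion that is valid for all pairs and receives the exact integer-order remove divergences and any upper bounds on the add divergences. Its conclusion also applies to every twin, so it needs $\sigma\ge\sigma_{\rm int}$.

**Definition 3.2.** Choose a pair $(P^{(n)},Q^{(n)})$ for each step $n$. Let $E$ be the event that, at some step $n$, this pair fails to dominate the conditional laws of output $n$ under $P$ and $Q$ given the earlier outputs. The pairs form a *certificate* if
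$$H_{e^\varepsilon}\Big(\bigotimes\nolimits_nP^{(n)}\,\Big\|\,\bigotimes\nolimits_nQ^{(n)}\Big)+P(E)\le\delta .$$
Let $\sigma_{\rm cc}$ be the infimum of those $\sigma$ at which both $(P,Q)$ and $(Q,P)$ have a certificate.

This covers every use of the conditional composition lemma of [9], even with exact tail probabilities.

**Parameter regime.** We use natural logarithms and put
$$B=\log b,\qquad T=\sqrt{2\log(1/\delta)},\qquad \ell=\log(B/\varepsilon).$$
Unless stated otherwise, asymptotics are along an arbitrary sequence of instances with
$$b\to\infty,\qquad b^{-o(1)}\le\varepsilon\le1,\qquad \omega(\log N)\le\log(1/\delta)\le b^{o(1)}.\tag{3}$$
Thus $B=o(T^2)$ and $T/\varepsilon=b^{o(1)}$, and each of $N$, $T$ and $1/\varepsilon$ is $\delta^{-o(1)}$.

For scale, noise of about $\Delta T/\varepsilon$ suffices without amplification, while $\sigma^*\ge(1-o(1))\Delta T/B$ by Lemma A.1. At constant $\varepsilon$, the whole benefit of amplification is therefore a factor $O(\log b)$.

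## 4 Limits of the Rényi accountant

Proofs for this section are in Appendix B.

### 4.1 Lower bound

**Theorem 4.1.** Suppose $\bar\Delta=\Omega(\varepsilon\Delta/B)$. Fix $0<\theta<1$ and let $\sigma\le\theta\Delta T/\sqrt{2B\log B}$. If (2) is private, it has a twin with
$$H_{e^\varepsilon}(P'\|Q')\ge\delta^{\theta^2+o(1)}.$$
Consequently $\sigma_{\rm int}\ge(1-o(1))\,\Delta T/\sqrt{2B\log B}$.

The twin is obtained by moving mass in the law of $Z$ from its bulk to a point just above $e^\varepsilon$. An oscillating perturbation of the bulk repairs the low moments. The high moments are governed by the far tail, where a single mixture component dominates, and a perturbation there repairs all of them.

**Corollary 4.2.** Let $k=1$ and $\mathbf C=\mathbf I+\tau\mathbf E$, where $\mathbf E$ is the lower-triangular all-ones matrix and $\tau=\varepsilon/(10B\sqrt b)$. Then $\sigma^*\le(1+o(1))T/B$ and
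$$\frac{\sigma_{\rm int}}{\sigma^*}\ge(1-o(1))\sqrt{\frac{\log b}{2\log\log b}}.$$
At $\sigma=\sigma^*$, the pair (2) has a twin with $H_{e^\varepsilon}(P'\|Q')\ge\delta^{o(1)}$.

So even for this Toeplitz matrix, a general inversion of the integer-order divergences cannot recover the privacy profile, whatever its running time.

### 4.2 A matching conversion

Exact values, unlike upper bounds, can be combined with alternating signs. Such differences of moments were used in [18] to bound Rényi divergences under subsampling. We use them for the conversion itself, through the classical method of polynomial majorants [19].

**Lemma 4.3 (central-moment conversion).** For every pair $P\ll Q$, every $\varepsilon>0$ and every even $A\ge2$ with $R_A(P\|Q)<\infty$, both hockey-stick divergences are at most
$$\delta_A=\frac{e^\varepsilon-1}{A(1-e^{-\varepsilon})^A}\Big(1-A+\sum_{\alpha=2}^A(-1)^\alpha\binom A\alpha e^{(\alpha-1)R_\alpha(P\|Q)}\Big).$$
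If $\varepsilon\le1$, then $\delta_A\le(2\|Z-1\|_A/\varepsilon)^A$.

For banded matrices, the dynamic program of [9] supplies all the inputs. No add-direction bound is needed.

**Theorem 4.4.** For every strategy matrix, $\delta_A\le\delta$ holds for some
$$\sigma=(1+o(1))\sqrt{\frac{\log b}{2\log\log b}}\;\sigma^*\qquad\text{and}\qquad A=(2+o(1))\frac{\log(1/\delta)}{\log\log b}.$$

This matches Corollary 4.2. The number of orders matters because the dynamic program takes time $O(bp\alpha^{2p})$ at order $\alpha$ and bandwidth $p$. This number is optimal too.

**Proposition 4.5.** Take the matrix of Corollary 4.2 and fix $\eta>0$. Let $\sigma=O(\sqrt B\,\sigma^*)$ and $A\le(2-\eta)\log(1/\delta)/\log B$. Then some non-private pair satisfies Definition 3.1 with the equalities required only for $\alpha\le A$.

On DP-SGD itself, the new conversion is asymptotically exact and the standard one is not.

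**Proposition 4.6.** Let $k=1$ and $\mathbf C=\mathbf I$. Then $\sigma^*=(1+o(1))T/B$, and Lemma 4.3 certifies $(1+o(1))\sigma^*$. The standard conversion needs $\sigma\ge(\frac12-o(1))\sqrt{B/\varepsilon}\;\sigma^*$ and $\alpha\ge(1-o(1))\log(1/\delta)/\varepsilon$.

## 5 Limits of the conditional composition accountant

Proofs for this section are in Appendix C.

### 5.1 Lower bound

Each per-step pair must cover the worst history of probability above $\delta$. Different steps can have different worst histories, and the product pays for all of them at once. The following structure forces this to happen.

A strategy matrix *contains an $(s,q)$-pattern* if there are labels $\chi(i)\in[q]^s$ with two properties:

- $\chi(i)$ is uniform on $[q]^s$ when $i$ is uniform on $[b]$.
- For each $(j,a)\in[s]\times[q]$, there are two steps at which the coordinate of $m_i$ equals $\mathbf 1[\chi_j(i)=a]$ for all $i$. These $2sq$ steps are distinct.

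**Lemma 5.1.** In place of (3), assume $q\to\infty$, $\log q=O(T)$, $\varepsilon\le1$ and $\varepsilon=\Theta(\sqrt{s/q}\,\log q)$. Let $\mathbf C$ contain an $(s,q)$-pattern.

(a) $\sigma_{\rm cc}\ge T/(8\log\log q)$.

(b) The restriction of (2) to the pattern steps is $(\varepsilon/2,\delta/2)$-private at some $\sigma=O(T/\log q)$.

Adding a large diagonal to a pattern gives a matrix that is hard for both accountants. Taking the better of the two, as [9] proposes, therefore still loses an unbounded factor.

**Theorem 5.2.** Let $b$ be a power of two and $k=2$. Assume $\ell=O(T)$, which is automatic for fixed $\varepsilon$. There is a strategy matrix with
$$\frac{\sigma_{\rm cc}}{\sigma^*}=\Omega\Big(\frac{\ell}{\log\ell}\Big)\qquad\text{and}\qquad\frac{\sigma_{\rm int}}{\sigma^*}=\Omega\Big(\sqrt{\frac{\log b}{\log\log b}}\Big).$$

### 5.2 Matching per-step distributions

**Theorem 5.3.** For every strategy matrix and all large $b$, $\sigma_{\rm cc}\le\dfrac{32\,\ell}{\log\ell}\,\sigma^*$.

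The proof shows that at noise $K\sigma^*$, a fixed set of batches with prior mass $\rho$ has posterior mass at most $36\rho^{1-4/K}$, except with negligible probability. The per-step distributions apply this distortion to the prior. It is a scaled proportional hazards transform [20].

## 6 Examples

**Single-epoch DP-SGD.** Lemma 4.3 already helps at moderate sizes. Take $b=1000$ and $e^{1/\sigma^2}=2$, so $\sigma\approx1.2$. Then $Z$ is an average of independent lognormals whose central moments of orders $2,3,4,6$ are $1,4,41,27449$. Hence
$$\mathbb E(Z-1)^6=\frac{27449\,b+775\,b(b-1)+15\,b(b-1)(b-2)}{b^6}<1.58\cdot10^{-8}.$$
Orders up to 6 certify $\varepsilon=0.25$ with $\delta_6<6.4\cdot10^{-6}$.

The Rényi accountant of [9] uses a value $\rho\ge\max\{\frac{1}{2\sigma^2},\frac{\alpha}{2\sigma^2}-B\}$, where the first term comes from its add bound. By (1), it needs $\varepsilon>0.69$ to reach $\delta=10^{-5}$ at any order.

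**Two-epoch DP-SGD.** With $k=2$, the matrix $\mathbf C=\mathbf I$ is exactly a $(1,b)$-pattern. For $\varepsilon=b^{-1/2}\log b$ and $\log(1/\delta)\ge\log^2b$, Lemma 5.1 gives
$$\sigma_{\rm cc}/\sigma^*=\Omega(\log b/\log\log b).$$
The experiments of [9] show their conditional composition bound degrading on multi-epoch DP-SGD. In this parameter range, no choice of per-step pairs avoids such a loss.

## 7 Conclusion

The table lists the worst-case ratio of certified to optimal noise.

| Method | Worst-case ratio |
|---|---|
| Standard Rényi conversion | at least $(\frac12-o(1))\sqrt{\varepsilon^{-1}\log b}$ |
| Best conversion from integer orders | $(1+o(1))\sqrt{\log b/(2\log\log b)}$ |
| Best conditional composition (setting of Theorem 5.2) | $\Theta(\ell/\log\ell)$ |

At fixed $\varepsilon$, the last ratio is $\Theta(\log\log b/\log\log\log b)$. In the worst case, conditional composition can thus be made much tighter than any integer-order conversion.

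**Limitations and future work.** The ratios are asymptotic and grow slowly, and we ran no training experiments. Lemma 4.3 needs exact divergences and enough precision to handle cancellation. Theorem 5.3 shows that a good certificate exists, but gives no efficient way to verify it.

The lower bounds concern the two methods as defined in Section 3. They do not cover conversions that use exact add divergences, exact non-integer orders, or the fact that $P$ is a Gaussian mixture. Nor do they cover per-step pairs that depend on the history, such as the finer partitions suggested in [9].

## A Preliminaries

Let $\xi$ be a standard normal variable with density $\varphi$ and upper tail $\bar\Phi$, and let $g$ be a standard Gaussian vector. Rescale the outputs by $\sigma$ and put $v_i=m_i/\sigma$, $\mu=\Delta/\sigma$ and $\bar\mu=\bar\Delta/\sigma$. Then
$$Z=\frac1b\sum_ie^{\langle v_i,g\rangle-\|v_i\|^2/2},$$
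and $L=\log Z$ is a convex, $\mu$-Lipschitz function of $g$. We use the following published results.

**(F1) Isoperimetry [21].** If a closed set has Gaussian measure at least $1/2$, then $g$ lies within distance $r$ of it with probability at least $1-\bar\Phi(r)$.

**(F2) Convex quantiles [21, 22].** A convex, $\mu$-Lipschitz function $L(g)$ has the law of $\psi(\xi)$ for a non-decreasing, convex, $\mu$-Lipschitz function $\psi$. We call $\psi$ its *quantile map*. In particular, $\Pr[L>t]\le\bar\Phi(r)$ implies $\psi(r)\le t$, and $\psi(-r)\ge2\psi(0)-\psi(r)$. Using this convexity to control lower tails follows [23].

**(F3) Hypercontractivity [24].** For $K\ge1$, let $U_Kf(x)=\mathbb Ef(x/K+\sqrt{1-K^{-2}}\,g)$. Then $\|U_Kf\|_{1+K^2(p-1)}\le\|f\|_p$ for $p>1$. A direct calculation shows that $U_KZ$ is the likelihood ratio at noise $K\sigma$.

**(F4) Kahane's inequality [25].** Replacing the means by others with an entrywise larger Gram matrix does not decrease $\mathbb Ef(Z)$, for any convex $f$ of polynomial growth. This applies to both hockey-stick divergences.

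**(F5) Rosenthal's inequality [26].** For $b$ independent copies $X_i$ of a centered variable $X$ and $A\ge2$, we have $\|\sum_iX_i\|_A\le O(A)\,(\sqrt b\,\|X\|_2+b^{1/A}\|X\|_A)$.

**(F6) Monotonicity [10, Corollary 4.4].** Let $V,V'\ge0$ take finitely many values and be independent of $\xi$. If $V'$ is stochastically larger than $V$, then the laws of $(V'+\xi,\xi)$ dominate those of $(V+\xi,\xi)$, in both directions.

**Lemma A.1.** Suppose (2) is private. Let $\psi$ be the quantile map of $L$, let $r_0=\bar\Phi^{-1}(\delta/\varepsilon)=(1-o(1))T$, and let $h=Z\mathbf 1[L>2\varepsilon]$.

(a) $-2\varepsilon\le\psi(0)\le\psi(r_0)\le2\varepsilon$ and $\mu\le(1+o(1))B/T$.

(b) $\|h\|_2\le\delta^{1/2-o(1)}$.

(c) For fixed $\eta\in(0,1)$ and $2\le p\le(2-\eta)T^2/B$, we have $\|Z-1\|_p=O(\varepsilon\sqrt p/T)$.

(d) If $\|y\|\le T/2$, then $\frac1b\sum_ie^{\langle v_i,y\rangle}\le1+O(\varepsilon)$.

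*Proof.* (a) Privacy gives $\Pr[L>2\varepsilon]\le\delta/\varepsilon$ and $\Pr[L<-2\varepsilon]\le\delta/(1-e^{-\varepsilon})<1/2$. This proves the bounds on $\psi$.

Choose $i$ with $\|v_i\|=\mu$. The half-space $\{\langle v_i,g\rangle>\mu T\}$ has $Q$-mass at most $\delta$ and $P$-mass at least $\bar\Phi(T-\mu)/b$. Privacy therefore forces $\mu<T$. Keeping only the $i$-th term of $Z$ gives
$$\psi(r)\ge\mu r-\mu^2/2-B\qquad\text{for all }r.\tag{4}$$
Thus $\mu(r_0-\mu/2)\le B+2$. Since $\mu<T$, this yields first $\mu=O(B/T)=o(T)$ and then $\mu\le(1+o(1))B/T$.

(b) Let $\tilde h=e^{\psi(\xi)}\mathbf 1[\xi>r_0]$, so that $\|h\|_p\le\|\tilde h\|_p$. From $\psi(r_0+t)\le2+\mu t$ we get
$$\mathbb E\tilde h^p\le e^{2p}\int_0^\infty e^{p\mu t}\varphi(r_0+t)\,\mathrm dt\le\exp\Big(2p-\frac{r_0^2}2+\frac{(p\mu-r_0)_+^2}2\Big).\tag{5}$$
Now take $p=2$.

(c) Here $(p\mu-r_0)_+\le(1-\eta+o(1))T$, so (5) gives $\|\tilde h\|_p\le b^{-\Omega(1)}=o(\varepsilon/T)$. For $r\le r_0$, convexity, monotonicity and (a) give $|\psi(r)-\psi(0)|\le4\varepsilon|r|/r_0$. Since $\mathbb EZ=1$,
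$$\|Z-1\|_p\le2\|Z-e^{\psi(0)}\|_p\le8e^2\varepsilon\|\xi\|_p/r_0+2\|\tilde h\|_p=O(\varepsilon\sqrt p/T).$$

(d) The average equals $\mathbb E[Ze^{\langle y,g\rangle-\|y\|^2/2}]$. By Cauchy–Schwarz, this is at most $e^{2\varepsilon}+\|h\|_2e^{\|y\|^2/2}\le e^{2\varepsilon}+\delta^{1/4-o(1)}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Every pair is its own twin, so the second claim follows from the first. Put $d=\mu^2$. The hypotheses and Lemma A.1(a) give
$$\frac{2B\log B}{\theta^2T^2}\le d=o(B),\qquad\bar\mu=\Omega\Big(\frac{\varepsilon}{T\sqrt B}\Big).\tag{6}$$
Fix $\gamma\in(0,1/4)$ and let $r=\gamma T$.

**Density bounds.** Let $e_0$ be the unit vector along $\sum_iv_i$, and let $\psi'$ denote the right derivative. The rearrangement inequality and Gaussian integration by parts give
$$\bar\mu=\mathbb E[Z\langle e_0,g\rangle]\le\mathbb E[e^{\psi(\xi)}\xi]=\mathbb E[\psi'(\xi)e^{\psi(\xi)}]\le\psi'(r)+\mu\|Z\|_2\bar\Phi(r)^{1/2}.$$
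By Lemma A.1, the last term is at most $\delta^{\gamma^2/2-o(1)}=o(\bar\mu)$. Hence $\psi'(r)\ge\bar\mu/2$.

Put $t_0=\psi(r)$ and $w=r\bar\mu/2=\Omega(\varepsilon/\sqrt B)$. Then
$$[t_0,t_0+w]\subseteq[\psi(r),\psi(2r)]\subseteq[-2\varepsilon,2\varepsilon].$$
On $[t_0,\infty)$, the variable $L$ has a density $f(t)\ge\varphi(\psi^{-1}(t))/\mu$. Using (4) for the second bound, we obtain
$$f(t)\ge\frac{\varphi(2r)}\mu\ \text{ on }[t_0,t_0+w],\qquad f(t)\ge\frac{e^{-(t+B+d/2)^2/(2d)}}{\mu\sqrt{2\pi}}\ \text{ for }t\ge B.\tag{7}$$

**Nodes.** Let $M$ be the least odd integer that is at least $(2+\gamma)B/d$. By (6), $M\to\infty$ and $M\le(1+\gamma)\theta^2T^2/\log B$ for large $b$. Define the nodes
$$x_j=e^{t_0+jw/M}\ \ (0\le j<M),\qquad z_*=e^{3\varepsilon},\qquad y_j=be^{jd}\ \ (j\ge0),$$
and the entire function
$$F(z)=(z-z_*)\prod_{j<M}(z-x_j)\prod_{j\ge0}(1-z/y_j).$$
Let $\Pi=\prod_{i\ge1}(1-e^{-id})$. Then $-\log\Pi=\sum_{j\ge1}\frac1{j(e^{jd}-1)}\le2/d$, so $\Pi=\delta^{o(1)}$ by (6). For large $b$, we claim that
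$$0<F'(z_*)\le(20\varepsilon)^M,\qquad|F'(x_j)|\ge(w/41)^M\Pi,\qquad|F'(y_j)|\ge2^{-M-1}y_j^Me^{dj^2/2}\Pi^2.\tag{8}$$

For $0<z\le e^3$, the infinite product in $F$ lies in $[\Pi,1]$, because $e^3/b\le e^{-d}$. The first bound then follows from $0<z_*-x_j\le e^{3\varepsilon}-e^{-2\varepsilon}\le20\varepsilon$.

For the second bound, use $z_*-x_j\ge\varepsilon\ge w/41$ and $|x_i-x_j|\ge e^{-2}w|i-j|/M$, together with
$$\prod_{i\ne j}|i-j|=j!\,(M-1-j)!\ge\frac{(M-1)!}{2^{M-1}}\ge\Big(\frac M{2e}\Big)^{M-1}.$$

For the third bound, each of the first $M+1$ factors of $F$ is at least $y_j/2$, and the vanishing factor contributes $1/y_j$. The remaining factors have absolute product
$$\Pi\prod_{i=1}^j(e^{id}-1)\ge e^{dj^2/2}\Pi^2.$$

**Moment identities.** With sums running over all nodes, we claim that
$$\sum_z\frac{z^\alpha}{F'(z)}=0\quad(\alpha=0,1,2,\dots),\qquad\sum_z\frac{z^\alpha}{F'(z)}\le0\quad(\alpha<0).\tag{9}$$
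Let $F_J$ keep only the first $J$ factors of the infinite product. Summed over the zeros of $F_J$, the quantity $\sum z^\alpha/F_J'(z)$ equals $(-1)^J\prod_{j<J}y_j$ times a divided difference of $z^\alpha$ of order $M+J$.

This divided difference vanishes for integers $0\le\alpha<M+J$. For $\alpha<0$ it has sign $(-1)^{M+J}$, so the sum is negative because $M$ is odd. At each zero of $F_J$, the omitted factors lie in $(0,1)$, so $|F_J'|\ge|F'|$. By (8), dominated convergence as $J\to\infty$ proves (9).

**The twin.** Put
$$u=\min\{w/M,d\},\qquad\kappa=(w/41)^M\Pi^2\varphi(2r)/\mu .$$
Let $\nu$ be the signed measure with density $\kappa/F'(z)$ on $[\log z,\log z+u)$ for each node $z$. These intervals are disjoint. We check that $Q'=\mathrm{Law}(L)+\nu$ is non-negative.

On the interval of $z_*$, the measure $\nu$ is positive. On the interval of $x_j$, (7) and (8) give $\kappa/|F'(x_j)|\le f$. On the interval of $y_j$, they give, using $w\le4$,
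$$\frac\kappa{|F'(y_j)|}\le\frac{e^{-MB-Mjd-j^2d/2}}{\mu\sqrt{2\pi}},\qquad f\ge\frac{e^{-(2B+1.5d)^2/(2d)-j(2B+1.5d)-j^2d/2}}{\mu\sqrt{2\pi}}.$$
Since $Md\ge(2+\gamma)B$ and $d=o(B)$, we have $Md\ge2B+1.5d$ and $MB\ge(2B+1.5d)^2/(2d)$. So $\kappa/|F'(y_j)|\le f$ as well.

Define $\mathrm dP'(t)=e^t\,\mathrm dQ'(t)$. For every real $\alpha$,
$$\int e^{\alpha t}\,\mathrm d\nu=\kappa\int_0^ue^{\alpha t}\,\mathrm dt\cdot\sum_z\frac{z^\alpha}{F'(z)}.$$
By (9) with $\alpha=0,1$, both $Q'$ and $P'$ are probability measures. The other cases of (9) show that $(P',Q')$ is a twin.

**Its divergence.** The interval of $z_*$ alone gives
$$H_{e^\varepsilon}(P'\|Q')\ge\frac{\varepsilon u\kappa}{(20\varepsilon)^M}=\frac{\varepsilon u\Pi^2\varphi(2r)}\mu\Big(\frac w{820\varepsilon}\Big)^M\ge\delta^{4\gamma^2+o(1)}B^{-(1/2+o(1))M}.\tag{10}$$
By the upper bound on $M$, this is at least $\delta^{4\gamma^2+(1+\gamma)\theta^2+o(1)}$. The theorem follows because $\gamma$ can be arbitrarily small. ∎

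### B.2 The central-moment conversion

*Proof of Lemma 4.3.* The bracket in $\delta_A$ equals $\mathbb E(Z-1)^A$. Put $a=1-e^{-\varepsilon}$. Both $(z-e^\varepsilon)_+$ and $(1-e^\varepsilon z)_+$ are at most $e^\varepsilon(|z-1|-a)_+$. The tangent to $t^A$ at $a$ shows that $(t-a)_+\le t^A/(Aa^{A-1})$ for $t\ge0$. This proves the first claim. For $\varepsilon\le1$, use $a\ge\varepsilon/2$ and $e^\varepsilon-1\le A$. ∎

*Proof of Theorem 4.4.* Fix $\eta\in(0,1)$ and put $p=(2-\eta)T^2/B$, which tends to infinity. At noise $\sigma^*$, Lemma A.1(c) gives $\|Z-1\|_p=O(\varepsilon/\sqrt B)$. Let $A$ be the least even integer that is at least $(1+\eta)T^2/\log B$, and put
$$K^2=\frac{A-1}{p-1}=(1+o(1))\frac{1+\eta}{2-\eta}\cdot\frac B{\log B}.$$
By (F3), $\|U_KZ-1\|_A=O(\varepsilon/\sqrt B)$. So at noise $K\sigma^*$, we have $\delta_A\le B^{-(1/2-o(1))A}\le\delta$ for large $b$. Let $\eta\to0$. ∎

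### B.3 The examples

*Proof of Proposition 4.6.* Lemma A.1(a) gives the lower bound on $\sigma^*$. For the upper bound, fix $\eta\in(0,1)$, take $\mu=(1-\eta)B/T$, and let $A$ be the largest even integer that is at most $B/\mu^2$. Then $A\to\infty$ and $A=b^{o(1)}$.

The ratio $Z$ is an average of $b$ independent copies of $W=e^{\mu\xi-\mu^2/2}$. We have $\|W\|_2=b^{o(1)}$ and $\|W\|_A\le\sqrt b$. By (F5), $\|Z-1\|_A\le b^{-1/2+o(1)}$. Hence
$$\delta_A\le b^{-(1/2-o(1))A}=\delta^{(1-o(1))/(1-\eta)^2}\le\delta .$$

For the standard conversion, $\mathbb EZ^\alpha\ge b^{1-\alpha}\mathbb EW^\alpha$ gives $\rho\ge\alpha\mu^2/2-B$. If $\rho\ge2$, then (1) is at least $1/e$. Success therefore requires $\alpha\mu^2\le2B+4$.

Since $\rho\ge0$, success also requires $\alpha\varepsilon+\log(e\alpha)\ge T^2/2$, so $\alpha\ge(1-o(1))T^2/(2\varepsilon)$. Together these give $\mu\le(2+o(1))\sqrt{\varepsilon B}/T$. ∎

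*Proof of Corollary 4.2.* We have $\Delta=1+o(1)$. Coordinate $n$ of the average of the means is at least $\tau n/b$, so $\bar\Delta\ge\tau\sqrt{b/3}=\Omega(\varepsilon/B)$. Thus Theorem 4.1 applies.

For large $b$,
$$\mathbf G_{ij}\le\mathbf 1[i=j]+2\tau+b\tau^2\le\mathbf 1[i=j]+\big(\varepsilon/(8B)\big)^2 .$$
The right side is the Gram matrix of the product of DP-SGD and a Gaussian mechanism of sensitivity $\varepsilon/(8B)$.

Let $\sigma=(1+\eta)T/B$ for fixed $\eta>0$. The first factor is $(\varepsilon/2,\delta/2)$-private by Proposition 4.6. So is the second, because its privacy loss exceeds $\varepsilon/2$ with probability at most $\bar\Phi(3T)$. Basic composition and (F4) give $\sigma^*\le(1+o(1))T/B$.

The ratio now follows from Theorem 4.1. At $\sigma^*$, that theorem applies for every fixed $\theta$, which gives the last claim. ∎

*Proof of Proposition 4.5.* We may assume that (2) is private. As $\sigma=O(T/\sqrt B)$, the bound on $\bar\mu$ in (6) holds. Repeat the proof of Theorem 4.1 without the nodes $y_j$, taking $\Pi=1$, $u=w/M$, and $M$ odd in $\{A+1,A+2\}$.

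The divided difference now has order $M$, so (9) holds for $\alpha=0,\dots,A$ and for $\alpha<0$. The bound (10) is at least $\delta^{4\gamma^2+1-\eta/2+o(1)}$, which exceeds $\delta$ for small $\gamma$. ∎

## C Proofs for Section 5

### C.1 A criterion for privacy

**Lemma C.1.** Let $V_1,\dots,V_N\ge0$ be random variables with finitely many values, and put $W_n(t)=\mathbb Ee^{V_nt-V_n^2/2}-1$. Suppose a finite Gaussian location mixture has likelihood ratio
$$Z=\prod_J\Big(1+\sum_{n\in J}W_n(g_n)\Big),$$
where $J$ runs over the blocks of a partition of $[N]$ and all factors are positive. Let $\varepsilon\le1$ and assume:

(i) $\sum_n\mathbb E(e^{V_nx_n}-1)\le\varepsilon/4$ for all $x\ge0$ with $\|x\|\le4T$.

(ii) $\beta:=\big(\sum_n(\mathbb EV_ne^{4V_n^2})^2\big)^{1/2}\le\varepsilon/(32T)$.

Then the pair is $(\varepsilon,2\delta^2)$-private whenever $T$ exceeds an absolute constant.

*Proof.* Put $S(g)=\sum_nW_n(g_n)$, so that $L\le S$. Its terms are independent and centered. With $V_n'$ an independent copy of $V_n$,
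$$\mathbb EW_n(\xi)^2=\mathbb E(e^{V_nV_n'}-1)\le(\mathbb EV_ne^{V_n^2/2})^2.$$
Hence $\operatorname{Var}S\le\beta^2$ and $\mathbb EZ^2\le e^{\beta^2}$.

Let $D(g)^2=\sum_n(\mathbb E_{V}V_ne^{2V_n|g_n|})^2$. The bound $\mathbb Ee^{t|\xi|}\le2e^{t^2/2}$ gives $\mathbb ED^2\le2\beta^2$. The closed set $\{S\le2\beta,\ D\le3\beta\}$ therefore has measure at least $1-\frac14-\frac29>\frac12$. By (F1), except with probability $\bar\Phi(2T)$, it contains a point $g'$ with $\|g-g'\|\le2T$.

Put $x_n=(g_n-g_n')_+$. Considering the cases $x_n\ge|g_n'|$ and $x_n<|g_n'|$ separately,
$$W_n(g_n)-W_n(g_n')\le\mathbb E_Ve^{V_n|g_n'|}(e^{V_nx_n}-1)\le\mathbb E_V(e^{2V_nx_n}-1)+x_n\mathbb E_VV_ne^{2V_n|g_n'|}.$$
Summing, and using (i), (ii) and Cauchy–Schwarz, gives $S(g)\le2\beta+\varepsilon/4+6T\beta\le\varepsilon/2$. So the quantile map of $L$ satisfies $\psi(2T)\le\varepsilon/2$.

Since $\operatorname{Var}Z=O(\varepsilon^2/T^2)$, Chebyshev's inequality gives $\psi(0)\ge-\varepsilon/4$. By (F2), $\psi(-2T)\ge-\varepsilon$. Each of the events $L>\varepsilon$ and $L<-\varepsilon$ thus has probability at most $\delta^4$. The two divergences are at most $\|Z\|_2\delta^2$ and $\delta^4$. ∎

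### C.2 Lower bounds

*Proof of Lemma 5.1.* The assumptions imply that $q$ and $1/\varepsilon$ are $\delta^{-o(1)}$.

(a) Let $\lambda=1/\sigma\ge\lambda_0:=8\log\log q/T$, and suppose $(P,Q)$ has a certificate. Fix $(j,a)$ and let $n'<n$ be its two steps. Under $P$, the conditional law of the rescaled output $g_n$ is
$$(1-w)\mathcal N(0,1)+w\,\mathcal N(\lambda,1),\qquad w=P(\chi_j=a\mid g_{<n}).$$
Put $r=T/2$ and $w_0=\log^2q/(4q)$. We have
$$\bar\Phi(r-\lambda)/\bar\Phi(r)\ge e^{r\lambda_0-\lambda_0^2/2}\ge\log^2q.$$
By Bayes' rule,
$$\mathbb E_P[w\mid g_{n'}>r]=P(\chi_j=a\mid g_{n'}>r)\ge\frac{\log^2q}{\log^2q+q}\ge2w_0 .$$
As $w\le1$, it follows that $P(w\ge w_0)\ge w_0\bar\Phi(r)=\delta^{1/4+o(1)}>P(E)$. So some history with $w\ge w_0$ is dominated by $(P^{(n)},Q^{(n)})$. By (F6), this pair dominates
$$\big((1-w_0)\mathcal N(0,1)+w_0\mathcal N(\lambda,1),\ \mathcal N(0,1)\big).$$

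This holds for all $(j,a)$, so the certificate's product dominates $sq$ independent copies of the last pair. Let $Y$ be the sum of these $sq$ coordinates divided by $\sqrt{sq}$. Under the second distribution, $Y$ is standard normal. Under the first, it is shifted by the independent variable $\lambda\operatorname{Bin}(sq,w_0)/\sqrt{sq}\ge0$.

The binomial mean tends to infinity. So with probability at least $1/2$, the shift is at least
$$\lambda_0w_0\sqrt{sq}/2=\omega(\varepsilon/T),$$
and in particular at least $10\varepsilon/T$. Since $\bar\Phi(r)\le\varphi(r)/r$, the event $\{Y>r\}$ shows that the hockey-stick divergence is at least
$$\frac{5\varepsilon\varphi(r)}T-(e^\varepsilon-1)\bar\Phi(r)\ge\frac{\varepsilon\varphi(r)}T=\delta^{1/4+o(1)}>\delta .$$
This contradicts the definition of a certificate.

(b) Replace the two coordinates of each $(j,a)$ by their sum divided by $\sqrt2$. The likelihood ratio becomes
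$$\prod_{j\le s}\frac1q\sum_{a\le q}e^{\lambda g_{j,a}-\lambda^2/2},\qquad\text{now with }\lambda=\sqrt2/\sigma.$$
This has the form in Lemma C.1 with $V_{j,a}=\lambda\operatorname{Bernoulli}(1/q)$.

Take $\lambda=c\log q/T$ for a small constant $c$, so that $\lambda\le1$. Then $\beta\le e^4c\sqrt{s/q}\,\log q/T$. By $e^t-1\le t+t^2e^t$, the sum in (i) is at most
$$4c\sqrt{s/q}\,\log q+16c^2q^{4c-1}\log^2q .$$
For small $c$, both conditions hold with $\varepsilon/2$ in place of $\varepsilon$. ∎

*Proof of Theorem 5.2.* Let $q$ be the least power of two that is at least $\ell B/\varepsilon^2$, and let $s=\lfloor B/(2\log q)\rfloor$. Then $\log q=\Theta(\ell)$, $s=\Theta(B/\ell)$ and $\sqrt{s/q}\,\log q=\Theta(\varepsilon)$, so Lemma 5.1 applies. Also $b'=b/q^s$ is an integer with $b'\ge\sqrt b$.

**The matrix.** Assign two of the last $2sq$ rows to each $(j,a)$. Label the batches bijectively by $(\chi,\chi_0)\in[q]^s\times[b']$ so that batch $n-b$ has $\chi_j=a$ whenever row $n$ is assigned to $(j,a)$. This can be done greedily because $2sq\le b/q$.

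A row $n$ assigned to $(j,a)$ has a one on the diagonal, a one in every column $i\le b$ with $i\ne n-b$ and $\chi_j(i)=a$, and zeros elsewhere. Every other row is the corresponding row of $s\mathbf I$. This is a strategy matrix and contains an $(s,q)$-pattern, so $\sigma_{\rm cc}=\Omega(T/\log\ell)$.

**The optimal noise.** The Gram matrix satisfies
$$\mathbf G_{ii'}\le2s^2\,\mathbf 1[\chi_0(i)=\chi_0(i')]+2\sum_{j=1}^s\mathbf 1[\chi_j(i)=\chi_j(i')].$$
Since $\chi_0$ and $\chi$ are independent, the right side describes a product of two pairs. One is DP-SGD with $b'$ batches and sensitivity $\sqrt2s$, and the other is the pattern. Proposition 4.6, Lemma 5.1(b), basic composition and (F4) give
$$\sigma^*=O(sT/B+T/\log q)=O(T/\ell).$$

**The Rényi bound.** We have $s\le\Delta\le2s$ and $\bar\Delta\ge\sqrt{2s/q}=\Omega(\varepsilon\Delta/B)$. Theorem 4.1 gives $\sigma_{\rm int}=\Omega\big(\frac T\ell\sqrt{B/\log B}\big)$. ∎

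### C.3 Proof of Theorem 5.3

Let $v_i$, $\mu$, $Z$ and $h$ refer to noise $\sigma^*$. Put $K=32\ell/\log\ell$ and $\theta=4/K$, so that $(B/\varepsilon)^\theta=\ell^{1/8}$. We construct certificates for the pair $(P,Q)$ at noise $K\sigma^*$.

**Posterior bound.** Fix a step $n$ and a non-empty set $I\subseteq[b]$, and put $\rho=|I|/b$. Let $Z_I$ be the likelihood ratio of the first $n-1$ outputs at noise $K\sigma^*$ when the batch is uniform on $I$. Let $\psi_I$ be the quantile map of $\log Z_I$. The posterior mass of $I$ is $\rho Z_I/Z_{[b]}$.

We have $Z_{[b]}=\mathbb E[U_KZ\mid g_{<n}]\le e^2+\mathbb E[U_Kh\mid g_{<n}]$. By (F3) and Lemma A.1(b), the last term has $(1+K^2)$-norm at most $\delta^{1/3}$. Markov's inequality gives
$$Q(Z_{[b]}>9)\le\delta^{K^2/3}\le\bar\Phi(KT/2).$$
Since $\rho Z_I\le Z_{[b]}$, we get $\psi_I(KT/2)\le\log(9/\rho)$. Also $\psi_I(0)\le\log2$, because $\mathbb EZ_I=1$. Convexity then gives $\psi_I(2T)\le\log(3\rho^{-\theta})$ for large $K$.

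Next, $\operatorname{Var}Z_{[b]}\le\operatorname{Var}Z=o(1)$, so $\psi_{[b]}(0)\ge-\log2$. By (F2), $\psi_{[b]}(-2T)\ge-\log12$. Hence the posterior mass of $I$ is at most $36\rho^{1-\theta}$, except with $Q$-probability $2\delta^4$.

**Per-step distributions.** Let $\rho_n(t)$ be the fraction of batches with $v_{i,n}>t$. Define $V_n\ge0$ by
$$\Pr[KV_n>t]=\min\{1,\,36\rho_n(t)^{1-\theta}\}\qquad(t\ge0).$$
Let $P^{(n)}=\mathrm{Law}(V_n+\xi)$ and $Q^{(n)}=\mathcal N(0,1)$.

Each step has at most $b$ non-empty sets of the form $\{i:v_{i,n}>t\}$. By (F6), our pairs dominate all steps in both directions outside an event of $Q$-probability at most $2Nb\delta^4$. By Cauchy–Schwarz, its $P$-probability is at most $\|Z\|_2\sqrt{2Nb}\,\delta^2$. Both probabilities are below $\delta/2$. It remains to check the conditions of Lemma C.1, with singleton blocks.

**Condition (i).** Write $x=8y$ with $y\ge0$ and $\|y\|\le T/2$. Let $\pi_n(t)$ be the fraction of batches with $v_{i,n}y_n>t$. Since $e^t-1$ is superadditive on $[0,\infty)$, Lemma A.1(d) gives
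$$\sum_n\int_0^\infty e^t\pi_n(t)\,\mathrm dt=\frac1b\sum_{i,n}(e^{v_{i,n}y_n}-1)\le\frac1b\sum_i(e^{\langle v_i,y\rangle}-1)=O(\varepsilon).$$
For fixed $n$, sort the values $v_{i,n}y_n$ as $a_1\ge\dots\ge a_b$. Then
$$\int_0^\infty\sqrt{\pi_n(t)}\,\mathrm dt=\sum_ja_j\frac{\sqrt j-\sqrt{j-1}}{\sqrt b}\le\sqrt{1+B}\,\Big(\frac1b\sum_ja_j^2\Big)^{1/2}.$$
By Cauchy–Schwarz and Lemma A.1(a), these integrals sum over $n$ to at most $\sqrt{1+B}\,\mu\|y\|\le B^2$.

For large $K$, we have $e^{8t/K}\pi_n^{1-\theta}\le(e^t\pi_n)^{1-2\theta}(\sqrt{\pi_n})^{2\theta}$. Hölder's inequality gives, uniformly in $x$,
$$\sum_n\mathbb E(e^{V_nx_n}-1)\le\frac{288}K\sum_n\int_0^\infty e^{8t/K}\pi_n(t)^{1-\theta}\,\mathrm dt=O\Big(\frac{\varepsilon^{1-2\theta}B^{4\theta}}K\Big)=O\Big(\frac{\varepsilon\sqrt\ell}K\Big)=o(\varepsilon).\tag{11}$$

**Condition (ii).** Since $e^t-1\ge t$, maximizing over $x$ in (11) gives $\big(\sum_n(\mathbb EV_n)^2\big)^{1/2}=o(\varepsilon/T)$. For $t\ge1$, superadditivity and Lemma A.1(c) give
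$$(e^{t^2}-1)\sum_n\rho_n(t)^2\le\frac1{b^2}\sum_{i,i'}(e^{\langle v_i,v_{i'}\rangle}-1)=\operatorname{Var}Z=O(\varepsilon^2/T^2).$$
For such $t$, we also have $\sum_n\rho_n(t)\le\mu^2=O(B^2/T^2)$. By Hölder's inequality,
$$\Big(\sum_n\rho_n(t)^{2-2\theta}\Big)^{1/2}\le\Big(\sum_n\rho_n(t)^2\Big)^{1/2-\theta}\Big(\sum_n\rho_n(t)\Big)^\theta=O\Big(\frac\varepsilon T\,\ell^{1/4}e^{-t^2/4}\Big).$$
Split $\mathbb EV_ne^{4V_n^2}$ according to $V_n\le1$ and $j<V_n\le j+1$ for $j\ge1$. The triangle inequality yields
$$\beta\le e^4\Big(\sum_n(\mathbb EV_n)^2\Big)^{1/2}+O\Big(\frac\varepsilon T\,\ell^{1/4}\Big)\sum_{j\ge1}(j+1)e^{4(j+1)^2-K^2j^2/4}=o(\varepsilon/T).$$

By Lemma C.1, the product pair is $(\varepsilon,2\delta^2)$-private. Since $2\delta^2+\delta/2\le\delta$, the per-step pairs form certificates in both directions. ∎
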